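\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Approach to Uniqueness of Viscosity Solutions\\
for the Multi-Modes Switching Problem with Risk of Default}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of El Asri's theorem that the finite horizon system of
variational inequalities for optimal switching with risk of default has at most
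one continuous viscosity solution of polynomial growth. The data are continuous,
the switching costs are positive, and the coefficients of the diffusion, which
may degenerate, are Lipschitz in space. In place of the Crandall--Ishii lemma we
use a version of Rolle's theorem for the Laplacian, so that the only tool beyond
calculus is the Poisson integral in a ball. In infinite horizon the corresponding
statement is false without a further hypothesis. We give a counterexample, and
the same method yields a condition on the diffusion and the discount factor which
is necessary and sufficient for uniqueness to hold for all profits and costs.
\end{abstract}

\noindent{\bf AMS Classification subjects}: 49L25; 35D40; 35B51; 60G40.
\medskip

\noindent{\bf Keywords}: Switching; Risk of default; Variational inequalities;
Viscosity solutions; Comparison principle; Poisson integral.

\section{Introduction}

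The subject of this paper is uniqueness for two systems with inter-connected
obstacles. The unknown is $v=(v_i)_{i\in\cI}$, where $\cI=\{1,\dots,m\}$ and
$m\ge2$. In finite horizon the system is
\begin{equation}\label{fin}
\left\{\begin{array}{ll}
\min\{v_i-M_iv,\ -\partial_tv_i-\cA v_i-\psi_i\}=0&\text{in }(0,T)\times\R^k,\\
v_i(T,\cdot)=0,
\end{array}\right.
\end{equation}
and in infinite horizon, with a discount factor $r>0$, it is
\begin{equation}\label{inf}
\min\{v_i-M_iv,\ rv_i-\cA v_i-\psi_i\}=0\quad\text{in }\R^k.
\end{equation}
Here
\[
M_iv=\max_{j\ne i}(v_j-g_{ij})\vee(-F_i),\qquad
\cA\varphi=\tfrac12\operatorname{Tr}[\sigma\sigma^*D^2_x\varphi]
+\langle b,D_x\varphi\rangle .
\]

One may think of a power plant with $m$ modes of production, facing prices which
follow a diffusion with generator $\cA$. In mode $i$ the plant earns $\psi_i$ per
unit of time. Its manager can pay $g_{ij}$ to pass to mode $j$, or pay $F_i$ to
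close it for good. The two systems are the dynamic programming equations for the
value of the plant, and uniqueness says that they determine this value.

Switching with default was studied by Djehiche and Hamad\`ene \cite{DH} by
probabilistic methods, and by Arnarson et al.\ \cite{ADPS} by PDE methods. Without
default, uniqueness among continuous functions of polynomial growth is treated by
El Asri and Hamad\`ene \cite{EH}. El Asri \cite[Theorems 4 and 6]{E} states it for
\eqref{fin} and \eqref{inf}. Among the other works, the closest to ours are those
of Hamad\`ene and Morlais \cite{HM} and Bayraktar et al.\ \cite{BCP} in finite
horizon, and that of El Asri et al.\ \cite{EFO} in infinite horizon with a large
discount factor. The established way to prove comparison for such systems is to
double the variables and apply the Crandall--Ishii lemma
\cite[Theorems 3.2 and 8.3]{CIL}. That lemma carries the analytic difficulty. It
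rests on Alexandrov's theorem on the twice differentiability of convex functions
and on Jensen's lemma.

Our objective is a short proof which needs none of these three results. It is
based on the following observation. If a sum $U_1+U_2$ of continuous functions on
a ball is maximal at the centre, then there is one function $h$ with
\emph{constant} Laplacian such that $U_1-h$ and $U_2+h$ both have interior maxima.
The two maxima may lie at different points, but $\Delta h$ cancels all the same
when the two viscosity inequalities are added. We use this in the variable of the
driving Brownian motion, in which the second order part of $\cA$ is half the
Laplacian even if $\sigma$ is degenerate.

This proves the finite horizon theorem of \cite{E} in full, under weaker
assumptions on $\psi_i$, $F_i$ and $g_{ij}$ (Theorem~\ref{thfin}). The infinite
horizon theorem of \cite{E} is false as stated (Example~\ref{ex}). We determine
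the triples $(b,\sigma,r)$ for which it is true (Theorem~\ref{thinf}) and give an
explicit sufficient condition (Corollary~\ref{cor}). We do not discuss existence.
Our argument uses the linearity of $\cA$, and we make no claim about the nonlinear
systems of \cite{BCP,EFO,HM}.

Several ingredients are borrowed. Doubling of variables and sup-convolution are
standard \cite{CIL,JLS}. The choice of a mode whose obstacle is inactive is a
variant of an argument of Ishii and Koike \cite{IK}, also used in \cite{HM}, and
polynomial barriers like ours appear in \cite{HM}. Lemma~\ref{rolle} uses the
harmonic replacement of classical potential theory, and the passage to an affine
subspace is in the spirit of the restriction theorems of Harvey and Lawson
\cite{HL}. The statement of Proposition~\ref{sum} is known: it follows from the
Crandall--Ishii lemma or, for smoother coefficients, from Ishii's equivalence of
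viscosity and distribution subsolutions \cite{I}. What we have not seen elsewhere
is its proof by Lemmas \ref{rolle} and~\ref{lift}.\footnote{The preprint \cite{O}
also seeks to avoid the Crandall--Ishii lemma, with test functions which solve
eikonal equations in small balls. We do not use it. As stated, its Theorem~2.2
fails for the equation $u=0$ in the unit ball, with subsolution $-|x|^2$ and
supersolution $0$.}

The plan is the following. Section 2 contains the assumptions and definitions. In
Section~3 we show that the largest gap between a subsolution and a supersolution
satisfies a linear inequality where it is positive. Sections 4 and 5 draw the
consequences in finite and in infinite horizon.

\section{Assumptions and notion of solution}

\noindent\textbf{In finite horizon}
\medskip

Fix $T>0$ and integers $k,d\ge1$. Matrices carry the norm
$|\sigma|^2=\operatorname{Tr}[\sigma\sigma^*]$. We assume:
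\medskip

\textbf{H1}: $b:[0,T]\times\R^k\to\R^k$ and
$\sigma:[0,T]\times\R^k\to\R^{k\times d}$ are continuous and, for a constant $C$
and all $t,x,y$,
\[
|b(t,x)|+|\sigma(t,x)|\le C(1+|x|),\quad
|b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\le C|x-y|.
\]

\textbf{H2}: $\psi_i$, $F_i$ and $g_{ij}$ are continuous real functions, and
$g_{ij}>0$ for $i\neq j$.
\medskip

\noindent In \cite{E} these functions also have polynomial growth, $F_i\ge0$ and
$\inf g_{ij}>0$. We shall not need this.

Put $Q=(0,T)\times\R^k$, $\xi=(t,x)$ and $\cL=\partial_t+\cA$. To treat both
horizons together we consider, for $r\ge0$, the system
\begin{equation}\label{gen}
\min\{v_i-M_iv,\ rv_i-\cL v_i-\psi_i\}=0\quad\text{in }Q,\qquad i\in\cI.
\end{equation}
A test function at a point is a function of class $C^2$ near that point.

\begin{defi}\label{def}
(i) A continuous $v=(v_i)_{i\in\cI}$ is a subsolution (resp.\ supersolution) of
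\eqref{gen} if
\[
\min\{v_i-M_iv,\ rv_i-\cL\varphi-\psi_i\}(\xi)\le0\quad(\text{resp. }\ge0)
\]
for all $i\in\cI$, $\xi\in Q$ and test functions $\varphi$ such that $v_i-\varphi$
has a local maximum (resp.\ minimum) at $\xi$. It is a viscosity solution if it is
both.

(ii) For $u,f$ continuous on an open set $O\subset Q$, we write $\cL u\ge f$ in $O$
if $\cL\varphi(\xi)\ge f(\xi)$ for all $\xi\in O$ and test functions $\varphi$ such
that $u-\varphi$ has a local maximum at $\xi$.
\end{defi}

The definition in \cite{E} uses subjets and superjets. It is the usual equivalent
form \cite{CIL}, and for uniqueness we need only the obvious direction: the
derivatives of a test function form a jet. Note that $\cL u\ge f$ implies
$\cL(u-\varphi)\ge f-\cL\varphi$ when $\varphi$ is $C^2$.

For $\mu\ge0$, let $\cC_\mu$ be the class of continuous functions, scalar or vector
valued, which are bounded by a constant times $1+|x|^\mu$. The class of polynomial
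growth is $\cC=\bigcup_\mu\cC_\mu$.

\medskip
\noindent\textbf{In infinite horizon}
\medskip

Here $r>0$ and no function depends on $t$. We define sub- and supersolutions of
\eqref{inf}, and the inequality $\cA u\ge f$, as in Definition~\ref{def} with
$\R^k$ and $\cA$ in place of $Q$ and $\cL$. They are also sub- and supersolutions
of \eqref{gen}, because $\partial_t\varphi=0$ at a local extremum of
$v_i(x)-\varphi(t,x)$. The assumptions of \cite{E} are H1, H2 and
\medskip

\textbf{H3}: $\psi_i,F_i\in\cC$, $F_i\ge0$, and $1/\alpha\le g_{ij}\le\alpha$ for
some $\alpha>0$ and all $i\ne j$.

\section{Reduction to a linear inequality}

Assumptions H1 and H2 are in force in this section.

\subsection{The sum of two subsolutions}

We begin with Rolle's theorem for the Laplacian. Let $B_\rho$ be the open ball of
$\R^d$ with centre $0$ and radius $\rho$. Every continuous function on
$\partial B_\rho$ has a continuous extension to $\overline B_\rho$ which is
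harmonic in $B_\rho$. This is its Poisson integral \cite[Theorem 2.6]{GT}, or its
affine interpolation if $d=1$. It is the only result that we use without proof.

\begin{lem}\label{rolle}
Let $U_1,U_2$ be continuous on $\overline B_\rho$, with $U_1+U_2$ maximal at $0$.
There is $h\in C(\overline B_\rho)\cap C^2(B_\rho)$ with $\Delta h$ constant such
that each of $U_1-h$ and $U_2+h$ attains its maximum over $\overline B_\rho$ at a
point of $B_\rho$.
\end{lem}

\begin{proof}
Let $H$ be the harmonic extension of $U_1|_{\partial B_\rho}$. Put
$h(z)=H(z)+c(\rho^2-|z|^2)$, with $c$ chosen so that $h(0)=U_1(0)$. On
$\partial B_\rho$ we have
\[
U_1-h=0=(U_1-h)(0),\qquad U_2+h=U_1+U_2\le(U_2+h)(0).
\]
So if either maximum is attained on the boundary, it is also attained at $0$.
\end{proof}

Write $\beta=(1,b)\in\R^{1+k}$ and $\Sigma z=(0,\sigma z)\in\R^{1+k}$ for
$z\in\R^d$. With $D$ the derivative in $\xi$, we have, for every orthonormal basis
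$(e_l)$ of $\R^d$,
\begin{equation}\label{L}
\cL\varphi=\langle\beta,D\varphi\rangle
+\frac12\sum_{l=1}^d\langle D^2\varphi\,\Sigma e_l,\Sigma e_l\rangle .
\end{equation}
The next lemma lets a test function depend on an extra variable $z\in\R^d$, which
plays the part of the Brownian motion.

\begin{lem}\label{lift}
Let $\cL u\ge f$ in $O$. Suppose that $u(\xi)-\Phi(\xi,z)$ has a local maximum at
$(\xi_0,z_0)\in O\times\R^d$, where $\Phi$ is $C^2$ near that point. Then
\[
f(\xi_0)\le\langle\beta(\xi_0),D_\xi\Phi(\xi_0,z_0)\rangle+\tfrac12\Delta G(0),
\quad\text{where }G(z)=\Phi(\xi_0+\Sigma(\xi_0)z,\,z_0+z).
\]
\end{lem}

\begin{proof}
Let $\Sigma=\Sigma(\xi_0)$ and $N=\ker\Sigma$. Choose a linear map
$R:\R^{1+k}\to\R^d$ with $R\Sigma e=e$ for $e\in N^\perp$, and put
$\varphi(\xi)=\Phi(\xi,z_0+R(\xi-\xi_0))$. Then $u-\varphi$ has a local maximum at
$\xi_0$, so $f(\xi_0)\le\cL\varphi(\xi_0)$.

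The function $\Phi(\xi_0,\cdot)$ has a local minimum at $z_0$. Hence
$D_z\Phi(\xi_0,z_0)=0$, which gives $D\varphi(\xi_0)=D_\xi\Phi(\xi_0,z_0)$. For the
same reason
\[
\langle D^2\varphi(\xi_0)\Sigma e,\Sigma e\rangle=0\le\langle D^2G(0)e,e\rangle
\quad\text{for }e\in N.
\]
For $e\in N^\perp$ the two outer terms are equal, since
$\varphi(\xi_0+s\Sigma e)=G(se)$ for small $s$. Now use \eqref{L} with an
orthonormal basis made of vectors of $N$ and of $N^\perp$.
\end{proof}

\begin{pro}\label{sum}
Let $\cL u_1\ge f_1$ and $\cL u_2\ge f_2$ in $O$. If $u_1+u_2$ has a local maximum
at $\bar\xi\in O$, then $f_1(\bar\xi)+f_2(\bar\xi)\le0$.
\end{pro}

\begin{proof}
Subtract $|\xi-\bar\xi|^4$ from $u_1$ and $\cL|\xi-\bar\xi|^4$ from $f_1$. This
leaves $f_1(\bar\xi)$ unchanged, and makes $\bar\xi$ the only maximum point of
$u_1+u_2$ on a closed ball $K\subset O$ centred at $\bar\xi$. By H1 and uniform
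continuity on compact sets, for each integer $n\ge1$ there is
$\delta_n\in(0,1/n]$ such that, on $K$,
\begin{equation}\label{mod}
|b(t,x)-b(s,y)|+|\sigma(t,x)-\sigma(s,y)|\le C|x-y|+\tfrac1n
\quad\text{if }|t-s|\le\delta_n .
\end{equation}
Define the quadratic form $q(t,x)=n|x|^2+t^2/\delta_n^2$. It satisfies
$q(\xi)\ge n|\xi|^2$.

\medskip
\noindent\textbf{Step 1: penalization.}
Let $(\xi_1,\xi_2,\eta)$, which depends on $n$, maximize
\[
\Psi=u_1(\xi_1)-q(\xi_1-\eta)+u_2(\xi_2)-q(\xi_2-\eta)
\]
over $K\times K\times\R^{1+k}$. Every maximum point of $\Psi$ satisfies
$\eta=(\xi_1+\xi_2)/2$. It follows that $\xi_i$ is the \emph{only} maximum point of
$u_i-q(\cdot-\eta)$ on $K$, since a second one would give a maximum point of $\Psi$
violating this identity.

Let $\eps_n=q(\xi_1-\eta)=q(\xi_2-\eta)$. Comparison with
$(\bar\xi,\bar\xi,\bar\xi)$ gives
\[
0\le2\eps_n\le u_1(\xi_1)+u_2(\xi_2)-u_1(\bar\xi)-u_2(\bar\xi).
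\]
Thus $\eps_n$ is bounded, and $\xi_1-\xi_2\to0$ as $n\to\infty$. The same
inequality then shows that every cluster point of $\xi_1$ maximizes $u_1+u_2$ on
$K$. Therefore $\xi_1,\xi_2\to\bar\xi$ and $\eps_n\to0$. Fix $n$ so large that
$\xi_1,\xi_2$ are interior to $K$ and $\eps_n\le1$.

\medskip
\noindent\textbf{Step 2: Rolle's theorem.}
Put $S=\Sigma(\eta)$ and
\[
U_i(z)=\max_{\xi\in K}\{u_i(\xi)-q(\xi-\eta-Sz)\},\qquad z\in\R^d .
\]
These functions are continuous, and $U_1+U_2\le\max\Psi=U_1(0)+U_2(0)$. Given
$\rho>0$, take $h$ from Lemma~\ref{rolle} and set $h_1=h$, $h_2=-h$. Let
$z_i\in B_\rho$ maximize $U_i-h_i$, and let $\xi_i'\in K$ attain the maximum which
defines $U_i(z_i)$. Then $(\xi_i',z_i)$ maximizes
\[
u_i(\xi)-q(\xi-\eta-Sz)-h_i(z)\quad\text{over }K\times B_\rho .
\]
As $\rho\to0$ we have $z_i\to0$, so every cluster point of $\xi_i'$ maximizes
$u_i-q(\cdot-\eta)$. By Step~1, $\xi_i'\to\xi_i$. For small $\rho$ the point
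$\xi_i'$ is therefore interior to $K$, and Lemma~\ref{lift} applies with
\[
G(z)=q\big(\xi_i'-\eta-Sz_i+(\Sigma(\xi_i')-S)z\big)+h_i(z_i+z).
\]
It gives
\[
f_i(\xi_i')\le\langle\beta(\xi_i'),Dq(\xi_i'-\eta-Sz_i)\rangle
+n|\sigma(\xi_i')-\sigma(\eta)|^2+\tfrac12\Delta h_i(z_i),\qquad i=1,2.
\]
Add these two inequalities. The last terms cancel, because $\Delta h$ is constant.
Letting $\rho\to0$ we obtain
\begin{equation}\label{key}
f_1(\xi_1)+f_2(\xi_2)\le\sum_{i=1,2}
\Big(\langle\beta(\xi_i),Dq(\xi_i-\eta)\rangle+n|\sigma(\xi_i)-\sigma(\eta)|^2\Big).
\end{equation}

\noindent\textbf{Step 3: conclusion.}
Write $\xi_i=(t_i,x_i)$, $\eta=(s,y)$ and $a=|x_1-y|=|x_2-y|$. The two vectors
$Dq(\xi_i-\eta)$ are opposite, so in \eqref{key} we may replace $\beta(\xi_i)$ by
$\beta(\xi_i)-\beta(\eta)$. The scalar products then become
$2n\langle b(\xi_i)-b(\eta),x_i-y\rangle$. Since $\eps_n\le1$ we have
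$|t_i-s|\le\delta_n$, and \eqref{mod} yields
\[
f_1(\xi_1)+f_2(\xi_2)\le4na\big(Ca+\tfrac1n\big)+2n\big(Ca+\tfrac1n\big)^2 .
\]
As $n\to\infty$ the left side tends to $f_1(\bar\xi)+f_2(\bar\xi)$. The right side
tends to $0$, because $na^2\le\eps_n$.
\end{proof}

\subsection{Removal of the obstacles}

\begin{pro}\label{gap}
Let $u$ be a subsolution and $w$ a supersolution of \eqref{gen}, and let
$W=\max_{j\in\cI}(u_j-w_j)$. Then $\cL W\ge rW$ in the open set
$\{\xi\in Q:W(\xi)>0\}$.
\end{pro}

\begin{proof}
First, $w_i\ge M_iw$ at every $\xi\in Q$. Indeed, the minimum points of
$w_i+n|\cdot-\xi|^2$ on a small closed ball around $\xi$ tend to $\xi$, and for
large $n$ the inequality holds at these points by definition.

Let $\varphi$ be a test function such that $W-\varphi$ has a local maximum at
$\bar\xi$, where $W(\bar\xi)>0$. Among the modes $i$ with
$(u_i-w_i)(\bar\xi)=W(\bar\xi)$, choose one for which $u_i(\bar\xi)$ is largest. At
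$\bar\xi$ we have $u_i>w_i\ge-F_i$. If we had $u_i\le u_j-g_{ij}$ there for some
$j\ne i$, then, since $w_i\ge w_j-g_{ij}$ and $g_{ij}>0$, we would get
\[
u_j-w_j\ge u_i-w_i\quad\text{and}\quad u_j>u_i ,
\]
contrary to the choice of $i$. So $u_i>M_iu$ at $\bar\xi$, and hence in a
neighbourhood of $\bar\xi$. In such a neighbourhood Definition~\ref{def} gives
\[
\cL(u_i-\varphi)\ge ru_i-\psi_i-\cL\varphi,\qquad\cL(-w_i)\ge\psi_i-rw_i .
\]
The sum $u_i-\varphi-w_i$ is at most $W-\varphi$, with equality at $\bar\xi$, so it
has a local maximum there. Proposition~\ref{sum} yields
$rW(\bar\xi)\le\cL\varphi(\bar\xi)$.
\end{proof}

\section{Uniqueness in finite horizon}

\begin{theo}\label{thfin}
Assume H1 and H2. Let $u$ and $w$ be continuous on $[0,T]\times\R^k$ and of
polynomial growth. If $u$ is a subsolution and $w$ a supersolution of \eqref{gen}
with $r=0$, and $u_i(T,\cdot)\le w_i(T,\cdot)$ for all $i$, then $u_i\le w_i$ for
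all $i$. In particular, \eqref{fin} has at most one viscosity solution in $\cC$.
\end{theo}

\begin{proof}
Let $W=\max_j(u_j-w_j)$. Choose $\Lambda(x)=(1+|x|^2)^p$ with $p\ge1$ so large that
$W/\Lambda\to0$ as $|x|\to\infty$, uniformly in $t$. The linear growth of $b$ and
$\sigma$ gives $\cA\Lambda\le\lambda\Lambda$ for some constant $\lambda$. Hence
\[
\varphi(t,x)=e^{-\lambda t}\Lambda(x)+\frac1t
\qquad\text{satisfies}\qquad\cL\varphi\le-\frac1{t^2}<0\quad\text{in }Q.
\]
Suppose that $W>0$ at some point of $Q$. Then $W-\theta\varphi>0$ at that point for
some $\theta>0$. The function $W-\theta\varphi$ is negative for $t=T$, and tends
uniformly to $-\infty$ as $t\to0$ or $|x|\to\infty$. So it attains a positive
maximum at some $\bar\xi\in Q$, and $W(\bar\xi)>0$. Proposition~\ref{gap} gives
$\theta\cL\varphi(\bar\xi)\ge0$, a contradiction. Thus $W\le0$ in $Q$, and on
$[0,T]\times\R^k$ by continuity. For two solutions of \eqref{fin}, apply this in
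both orders.
\end{proof}

\section{Uniqueness in infinite horizon}

Theorem 6 of \cite{E} asserts that under H1--H3 the system \eqref{inf} has at most
one solution in $\cC$. This fails for geometric Brownian motion.

\begin{exa}\label{ex}
Let $r>0$ be arbitrary. Take $k=d=1$, $b=0$, $\sigma(x)=\sqrt r\,x$, $\psi_i=0$ and
$F_i=g_{ij}=1$. Then H1--H3 hold. For any $c\ge0$ put $v_i(x)=cx^2$ for all $i$. We
have $v_i-M_iv=1$ and $\cA v_i=rv_i$. So \eqref{inf} has infinitely many classical,
hence viscosity, solutions in $\cC_2$.
\end{exa}

The proof in \cite{E} takes for granted that $\max_j(u_j-w_j)$ attains its
supremum, which is not the case here. The next theorem says exactly when the
assertion is true.

\begin{theo}\label{thinf}
Let $b,\sigma$ be independent of $t$ and satisfy H1, and let $r>0$. Let $\cG$ be
$\cC$ or one of the classes $\cC_\mu$. The following are equivalent.
\begin{itemize}
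\item[(a)] The only $W\in\cG$ with $W\ge0$ and $\cA W\ge rW$ in $\R^k$ is $W=0$.
\item[(b)] For all data satisfying H2, every subsolution $u\in\cG$ and every
supersolution $w\in\cG$ of \eqref{inf} satisfy $u_i\le w_i$ for all $i$.
\item[(c)] For all data satisfying H2 and H3, the system \eqref{inf} has at most
one viscosity solution in $\cG$.
\end{itemize}
\end{theo}

\begin{proof}
(a)$\Rightarrow$(b). Let $W=\max_j(u_j-w_j)^+$, and let $W-\varphi$ have a local
maximum at $x$. If $W(x)>0$, then $\cA\varphi(x)\ge rW(x)$ by
Proposition~\ref{gap}. If $W(x)=0$, then $\varphi$ has a local minimum at $x$, so
$\cA\varphi(x)\ge0=rW(x)$. Thus $\cA W\ge rW$ in $\R^k$, and $W=0$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Let $W\in\cG$ satisfy $W\ge0$ and $\cA W\ge rW$. The data
$\psi_i=0$, $g_{ij}=1$, $F_i=W$ satisfy H2 and H3, and $(0,\dots,0)$ is a solution.
So is $v=(-W,\dots,-W)$. Indeed $v_i=M_iv$, so $v$ is a subsolution, and the
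remaining supersolution inequality is $\cA W\ge rW$. Hence $W=0$.
\end{proof}

Condition (a) can be checked on powers of $|x|$. For $p\ge0$ set
\[
\kappa(p)=\limsup_{|x|\to\infty}\frac{\cA|x|^p}{|x|^p}
=\limsup_{|x|\to\infty}\ p\left(\frac{\langle b(x),x\rangle}{|x|^2}
+\frac{|\sigma(x)|^2}{2|x|^2}+(p-2)\frac{|\sigma^*(x)x|^2}{2|x|^4}\right).
\]
By H1 the three quotients on the right are bounded for $|x|\ge1$, so $\kappa$ is
finite and continuous.

\begin{cor}\label{cor}
Assume H1 and H2, with data independent of $t$, and let $r>0$.
\begin{itemize}
\item[(i)] If $r>\kappa(\mu)$, then \eqref{inf} has at most one viscosity solution
in $\cC_\mu$.
\item[(ii)] If $|\sigma(x)|=o(|x|)$ and $\langle b(x),x\rangle^+=o(|x|^2)$ as
$|x|\to\infty$, then \eqref{inf} has at most one viscosity solution in $\cC$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Choose $p>\mu$ with $\kappa(p)<r$, and a nonnegative $C^2$ function $\Lambda$
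equal to $|x|^p$ for $|x|\ge1$. Then $\cA\Lambda<r\Lambda$ outside a compact set.
After adding a large constant to $\Lambda$, this holds everywhere. Let
$W\in\cC_\mu$ satisfy $\cA W\ge rW$, and suppose that $W$ is positive somewhere.
For small $\theta>0$ the function $W-\theta\Lambda$ attains a positive maximum. At
a maximum point
\[
rW\le\theta\cA\Lambda<r\theta\Lambda<rW,
\]
which is absurd. So condition (a) of Theorem~\ref{thinf} holds for $\cC_\mu$.

(ii) Here $\kappa(\mu)\le0$ for every $\mu$, and any two solutions in $\cC$ lie in
a common $\cC_\mu$.
\end{proof}

\begin{rem}
Part (ii) covers bounded coefficients and mean reverting Ornstein--Uhlenbeck
processes. In Example~\ref{ex} we have $\kappa(2)=r$, so the strict inequality in
(i) cannot be relaxed. Nor does a large discount factor restore uniqueness in the
whole class $\cC$: for $k=1$, $b(x)=x$ and $\sigma=0$, the function $W=|x|^r$
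violates (a) for every $r>0$.
\end{rem}

\end{document}
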